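# Multilevel Stein variational gradient descent with finitely many particles and dimension-independent costs for Bayesian inverse problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work analyzes the costs of multilevel Stein variational gradient descent (SVGD) in discrete time and with finitely many particles, without assuming that SVGD converges at any rate. The method takes SVGD steps with a fixed kernel and step size, and it moves a short way toward the next level whenever the gradient norm is below a tolerance. Let the model error decay with rate $\alpha$ and the model costs grow with rate $\gamma$. For Bayesian inverse problems with periodic parameters and holomorphic forward maps, the last iterate is within Hellinger distance $\epsilon$ of the posterior at total model costs of order $\epsilon^{-2-2/r}+\epsilon^{-\gamma/\alpha}$, with an extra logarithmic factor if the exponents coincide. Here $r$ measures how fast the influence of the parameters decays. Neither exponents nor constants depend on the number of parameters, and the posterior may be multimodal. If $\gamma/\alpha>2+2/r$, all model evaluations together cost as much as a bounded number of solves on the finest level, which no algorithm can improve. Single-level SVGD has worst-case costs of order at least $\epsilon^{-2-\gamma/\alpha}$, even with exact integration.

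## 1 Introduction

In Bayesian inverse problems, the posterior $\pi$ is usually accessible only through approximations $\pi^{(1)},\pi^{(2)},\dots$ that come from discretizing a partial differential equation (PDE). Stein variational gradient descent (SVGD) [21] needs a PDE solve for each particle in each iteration. Its costs on a single level are therefore a product of three factors that all grow as the tolerance decreases: the number of particles, the number of iterations, and the costs of a solve.

Alsup, Venturi, and Peherstorfer [1] introduced multilevel SVGD (MLSVGD), which passes through the levels in increasing order. They assume that the continuous-time mean-field flow converges exponentially, and they derive a logarithmic gain over the single-level bound. However, the functional inequality behind this assumption fails for the usual smooth, bounded kernels [11]; it has been proved for singular, reweighted kernels [5]. The work [1] leaves three questions open. What are the costs in discrete time and with finitely many particles? Can its heuristic rule, which switches levels when the gradient norm is small, be justified? Is the speedup polynomial when SVGD converges only algebraically, as predicted in [1, Remark 2]?

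**Our contributions.** We answer these questions on the torus for MLSVGD with intermediate targets between consecutive levels. **(1)** We bound the Kullback–Leibler (KL) divergence of the last iterate under the gradient-norm rule, with independently initialized particles and explicit constants (Proposition 1). **(2)** We show that evaluating fine corrections on fewer particles turns the product of costs into a sum (Proposition 2). **(3)** We verify the assumptions for holomorphic Bayesian inverse problems with an explicit kernel, uniformly in the dimension. This gives the main result, Theorem 1. **(4)** We prove lower bounds for all algorithms and for SVGD, which show that the speedup is polynomial (Proposition 3). No convexity, functional inequality, or warm start is assumed.

**Related work on multilevel methods in scientific computing.** The analysis of [1] is extended in [2], still in the mean-field limit and under a uniform contraction assumption. Weissmann and Zech [28] combine SVGD with telescoping sums as in multilevel Monte Carlo [12]. They estimate expectations under the mean-field iterate at a fixed time, with constants that depend on that time, whereas we bound the distance to the posterior. Bridging between levels is used in sequential Monte Carlo [20], and costs of the order of one fine evaluation are obtained for stochastic differential equations in [15]. Holomorphy is known to give dimension-independent rates for polynomial approximation [7], Bayesian quadrature [9], and triangular transport [29]. Quadrature and surrogate methods [9, 26] can need fewer solves than SVGD when $\gamma/\alpha$ is small.

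**Related work on SVGD from machine learning.** The finite-particle rates of [25, 4, 22] control the kernel Stein discrepancy of time-averaged or selected iterates, and the Wasserstein rates in [4] deteriorate with the dimension. Logarithmic uniform-in-time estimates are given in [3, 27]. Last-iterate rates in KL divergence are proved in [6] for the mean-field flow started near the target. An infinite-dimensional formulation is given in [17]. We know of no earlier global, dimension-independent, algebraic rate in a strong metric for finite-particle SVGD, even on one level.

We use several ideas from this literature: the descent lemma of [19], the joint entropy of all particles from [4], annealing from [8], and the transport of additional particles by the computed map from [14]. The Stein equation along a tempered path is central to [24], where it is solved numerically; here its solution appears only in proofs. Bounding an annealing error by the size of a velocity field is analogous to the Langevin analysis in [13].

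## 2 Preliminaries: SVGD and hierarchies of targets

Let $\Theta=(\mathbb R/2\pi\mathbb Z)^d$ and let $\mu_0$ be the uniform distribution, which serves as prior and initial distribution. Densities are taken with respect to $\mu_0$, and $\nu(f)=\int f\,\mathrm d\nu$. The Hellinger distance, given by $d_{\rm Hell}(\nu,\nu')^2=\frac12\mu_0((\sqrt\nu-\sqrt{\nu'})^2)$, satisfies
$$2d_{\rm Hell}(\nu,\nu')^2\le \mathrm{KL}(\nu\|\nu'),\qquad |\nu(f)-\nu'(f)|\le 3\sup|f|\;d_{\rm Hell}(\nu,\nu').\tag{1}$$

### 2.1 The SVGD direction

Consider a kernel $K(\theta,\theta')=\sum_{k\in\mathbb Z^d}\hat K_ke^{\mathrm ik\cdot(\theta-\theta')}$ with $\hat K_k=\hat K_{-k}>0$ and $\sum_k(1+|k|^2)\hat K_k\le B^2$ for some $B\ge1$. Its reproducing kernel Hilbert space $\mathcal H$ consists of the real functions with $\|f\|_{\mathcal H}^2=\sum_k|\hat f_k|^2/\hat K_k<\infty$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $\mathcal H^d$. The Fourier series and the Cauchy–Schwarz inequality give the pointwise bounds
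$$|u|,\ \|Du\|_F,\ |\operatorname{div}u|\le B\|u\|,\qquad |K|,\ |\nabla_1K|,\ \|\nabla_1^2K\|_F,\ |\Delta_1K|\le B^2,\tag{2}$$
where the index $1$ refers to the first argument.

For a potential $V$, let $\mathcal A_Vu=\operatorname{div}u-\nabla V\cdot u$. The SVGD direction at a probability measure $\nu$ is
$$v(\nu,V)=\int\big[\nabla_1K(\theta,\cdot)-K(\theta,\cdot)\nabla V(\theta)\big]\,\mathrm d\nu(\theta),\qquad \langle v(\nu,V),u\rangle=\nu(\mathcal A_Vu).\tag{3}$$
For an empirical measure, the squared gradient norm $\|v(\nu,V)\|^2$ is an explicit double sum over the particles.

### 2.2 Intractable targets and intermediate levels

Let $\pi\propto e^{-V}$ and $\pi^{(\ell)}\propto e^{-V_\ell}$, where $V_0=0$ and $V_\ell\to V$ pointwise. Set $W_\ell=V_\ell-V_{\ell-1}$. For real $\tau\in[\ell-1,\ell]$, define $V_\tau=V_{\ell-1}+(\tau-\ell+1)W_\ell$ and $\pi^{(\tau)}\propto e^{-V_\tau}$. Then
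$$-\partial_\tau\log\pi^{(\tau)}=W_\ell-\pi^{(\tau)}(W_\ell).\tag{4}$$

**Computational costs.** Evaluating $\nabla V_\ell$ at one point costs $c_\ell$. Following [1], we count model evaluations, here summed over all particles and iterations. Kernel evaluations are counted separately in Section 3.4.

## 3 A discrete multilevel Stein variational method and its cost complexity

### 3.1 Discrete MLSVGD

> **Algorithm 1: MLSVGD with intermediate levels**
>
> **Inputs:** initial particles, step size $h$, tolerances $g_1,\dots,g_L$, integers $J_1,\dots,J_L$.
>
> Set $\Phi=\mathrm{id}$ and $\tau=0$. For $\ell=1,\dots,L$, do the following $J_\ell$ times:
>
> 1. While $\|\hat v_\tau\|\ge g_\ell$, take a *step*: move all particles by $\mathrm{id}+h\hat v_\tau$, set $\Phi\leftarrow(\mathrm{id}+h\hat v_\tau)\circ\Phi$, and recompute $\hat v_\tau$.
> 2. *Advance*: set $\tau\leftarrow\tau+1/J_\ell$.
>
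> **Result:** the particles and the map $\Phi$.

We consider two choices of the direction $\hat v_\tau$.

*One random ensemble.* Draw $N$ independent particles from $\mu_0$ and set $\hat v_\tau=v(\hat\mu,V_\tau)$, where $\hat\mu$ is their current empirical measure. This is [1, Algorithm 1] on a refined hierarchy, except that the gradient norm is measured in $\mathcal H^d$, is tested before each step, and has a level-dependent tolerance.

*Telescoping ensembles.* Let $P_N$ be point sets, identified with their empirical measures. On level $\ell$, use the ensembles $Q_{\ell,m}=\Phi_\#P_{N_{\ell,m}}$ for $m=0,\dots,\ell$, and set
$$\hat v_\tau=\int\nabla_1K(\theta,\cdot)\,\mathrm dQ_{\ell,0}(\theta)-\sum_{m=1}^{\ell}\min\{1,\tau-m+1\}\int K(\theta,\cdot)\nabla W_m(\theta)\,\mathrm dQ_{\ell,m}(\theta).\tag{5}$$
All ensembles are moved by the same map. Moving those of later levels requires no model evaluations.

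Let $n_\ell$ be the number of steps on level $\ell$. An advance does not move particles, so the model gradients are computed only $n_\ell+1$ times on level $\ell$.

### 3.2 Assumptions and choice of parameters

**Assumption 1.** There are $c_0,\gamma>0$ and $s>1$ with $c_\ell\le c_0s^{\gamma\ell}$ for all $\ell$.

**Assumption 2.** Each $W_\ell$ is $C^2$, and $|W_\ell|$, $|\nabla W_\ell|$, $\|\nabla^2W_\ell\|_F$, $|\Delta W_\ell|$ are bounded by $\delta_\ell:=k_1s^{-\alpha\ell}$, where $k_1,\alpha>0$.

**Assumption 3.** There is $k_2\ge1$ such that for each $\ell\ge1$ and $\tau\in[\ell-1,\ell]$, some $u\in\mathcal H^d$ satisfies
$$\mathcal A_{V_\tau}u=W_\ell-\pi^{(\tau)}(W_\ell),\qquad\|u\|\le k_2\delta_\ell.$$

Assumption 3 concerns a linear equation and does not involve the SVGD iterates. By (3), it implies for every probability measure $\nu$ that
$$|(\nu-\pi^{(\tau)})(W_\ell)|\le k_2\delta_\ell\,\|v(\nu,V_\tau)\|.\tag{6}$$

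Put $R=\sum_{\ell\ge1}\delta_\ell$. Throughout, the parameters satisfy
$$h\le\frac1{8B^2(1+R)},\qquad 0<g_1\le\dots\le g_L\le\delta_L,\qquad J_\ell=\Big\lceil\frac{4B\delta_\ell}{g_\ell}\Big\rceil.\tag{7}$$
For both choices of $\hat v_\tau$, the bounds (2) give $\|\hat v_\tau\|\le B(1+R)$ and $\|\partial_\tau\hat v_\tau\|\le B\delta_\ell$. An advance starts only when $\|\hat v_\tau\|<g_\ell$. Hence
$$\|\hat v_\tau\|\le\tfrac54g_\ell\quad\text{for all }\tau\text{ traversed during an advance on level }\ell.\tag{8}$$

The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $h$, $B$, and the constants in the assumptions. Given $\epsilon$, let $L$ be the smallest positive integer with $\delta_L\le(s^\alpha-1)\epsilon$. We take $\epsilon\le1/2$ small enough that $L\ge2$, so that $\delta_L>(1-s^{-\alpha})\epsilon$. The function $U=V-V_L$ satisfies $|U|\le\epsilon$. Hoeffding's lemma and (1) give
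$$\mathrm{KL}(\pi^{(L)}\|\pi)=\log\pi^{(L)}\big(e^{\pi^{(L)}(U)-U}\big)\le\frac{\epsilon^2}2,\qquad d_{\rm Hell}(\pi^{(L)},\pi)\le\frac\epsilon2.\tag{9}$$
For an exponent $\beta>0$ chosen below, define the tolerances by
$$g_\ell=g\,s^{\beta\ell},\qquad \sum_{\ell=1}^Lg_\ell\delta_\ell=\frac{(1-s^{-\alpha})^2\epsilon^2}{3k_2}.\tag{10}$$
Then $g_L\delta_L\le\delta_L^2$, as required by (7). Summing the geometric series gives
$$g^{-1}\asymp\epsilon^{-2}\cdot\begin{cases}1,&\beta<\alpha,\\ \log\epsilon^{-1},&\beta=\alpha,\\ \epsilon^{1-\beta/\alpha},&\beta>\alpha.\end{cases}\tag{11}$$

### 3.3 Cost complexity with one random ensemble

The switching times depend on the particles, so the map from the initial to the final ensemble need not be injective. The following proof handles this by recording the decisions of the algorithm, at the price of one bit of entropy each.

**Proposition 1.** *Let Assumptions 1–3 and (7) hold, and let $N\ge8/(hg_1^2)$. With one random ensemble, Algorithm 1 terminates almost surely, and the joint law $\bar\mu$ of the final particles satisfies*
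$$\frac1N\mathrm{KL}\big(\bar\mu\,\|\,(\pi^{(L)})^{\otimes N}\big)+\frac h2\sum_{\ell=1}^Lg_\ell^2\,\mathbb En_\ell\le\frac32k_2\sum_{\ell=1}^Lg_\ell\delta_\ell.\tag{12}$$
*With (10) and $\beta=\gamma/2$, the law of each particle is within Hellinger distance $\epsilon$ of $\pi$. The expected costs per particle are $\lesssim\epsilon^{-\max\{2,\gamma/\alpha\}}$ if $\gamma\ne2\alpha$, and $\lesssim\epsilon^{-2}\log^2\epsilon^{-1}$ if $\gamma=2\alpha$.*

*Proof.* Encode a run as a word $\sigma$ in the two letters "step" and "advance". A fixed word determines a final value $\tau(\sigma)$. It also determines a map $\Psi_\sigma:\Theta^N\to\Theta^N$, obtained by executing its letters regardless of the gradient norm. In analogy with the work functional of [16], define
$$Z_\sigma(X)=-\log(\pi^{(\tau(\sigma))})^{\otimes N}(\Psi_\sigma X)-\log\det D\Psi_\sigma(X).$$
This vanishes for the empty word. We bound its increments along the actual run.

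Consider a step at an arbitrary ensemble $(\theta_1,\dots,\theta_N)$, and write $w=\hat v_\tau$. Its Jacobian on $\Theta^N$ is $I+h(E_1+E_2)$. Here $E_1$ is block diagonal with blocks $Dw(\theta_i)$, and block $(i,j)$ of $E_2$ is
$$\frac1N\Big[\nabla_1^2K(\theta_j,\theta_i)-\nabla V_\tau(\theta_j)\,\nabla_1K(\theta_j,\theta_i)^T-K(\theta_j,\theta_i)\nabla^2V_\tau(\theta_j)\Big].$$
By (2), both $\|E_2\|_F$ and $|\operatorname{tr}E_2|$ are at most $B^2(1+2R)\le1/(4h)$. Also $h\|E_1\|_{\rm op}\le1/8$ and $\|E_1\|_F^2\le NB^2\|w\|^2$. Thus the step differs from the identity by a periodic $C^1$ map with Lipschitz constant at most $3/8$, and every $\Psi_\sigma$ is a diffeomorphism.

By Taylor's theorem, (3), and the determinant inequality (19) in Appendix A, the step changes $Z$ by at most
$$-hN\|w\|^2+h^2NB^2\big(\tfrac R2+2\big)\|w\|^2+\tfrac14+\tfrac18\le-\tfrac34hN\|w\|^2+1.$$
On the actual run, $\|w\|\ge g_\ell$. By (4), (6), and (8), an advance on level $\ell$ changes $Z$ by
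$$N\int(\hat\mu-\pi^{(\tau)})(W_\ell)\,\mathrm d\tau\le\frac{5Nk_2g_\ell\delta_\ell}{4J_\ell}.$$
The condition on $N$ gives $2\le hNg_\ell^2/4$ and $J_\ell\le5B\delta_\ell/g_\ell\le Ng_\ell\delta_\ell/4$. Therefore, at every moment of the run, with $n_\ell$ counting the steps taken so far,
$$Z_\sigma+|\sigma|\log2\le N\Big(\frac32k_2\sum_{\ell=1}^L g_\ell\delta_\ell-\frac h2\sum_{\ell=1}^L g_\ell^2n_\ell\Big).\tag{13}$$

Stop the algorithm after at most $t$ letters. No possible word is then a proper prefix of another, so $\sum_\sigma2^{-|\sigma|}\le1$ by Kraft's inequality. Consider the reference measure on pairs of a word and an ensemble that equals $2^{-|\sigma|}(\pi^{(\tau(\sigma))})^{\otimes N}$ on $\{\sigma\}\times\Theta^N$. Its total mass is at most one.

Change variables by $\Psi_\sigma$ on the set of initial ensembles $X$ that produce $\sigma$. This shows that the law of $(\sigma,\Psi_\sigma X)$ has log-density $Z_\sigma(X)+|\sigma|\log2$ with respect to the reference measure. The expectation of this log-density is nonnegative by Jensen's inequality. Hence (13) bounds the expected number of steps uniformly in $t$, and the algorithm terminates almost surely.

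Now repeat the argument with complete words, for which $\tau(\sigma)=L$. By the data processing inequality, the expected log-density is at least $\mathrm{KL}(\bar\mu\|(\pi^{(L)})^{\otimes N})$. This proves (12).

Under (10), the right side of (12) is at most $\epsilon^2/2$. The particles are exchangeable, and relative entropy with respect to a product measure is superadditive. So each particle has KL divergence at most $\epsilon^2/2$ from $\pi^{(L)}$, and (1) and (9) give the accuracy. Since $g_\ell\le\delta_\ell$, the expected costs per particle are at most
$$2c_0\sum_\ell s^{\gamma\ell}(\mathbb En_\ell+1)=2c_0g^{-2}\sum_\ell g_\ell^2(\mathbb En_\ell+1)\lesssim\epsilon^2g^{-2}.$$
Inserting (11) finishes the proof. ∎

**Discussion of the stopping criterion.** The choice $\beta=\gamma/2$ makes the tolerance proportional to the square root of the costs of the level. The total costs are then controlled by the dissipated entropy, so the number of steps on an individual level never has to be estimated.

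**Remark 1.** Without Assumption 3, the same proof gives (12) with right side $\sum_\ell[\omega_\ell(5g_\ell/4)+g_\ell\delta_\ell/4]$. Here $\omega_\ell(x)$ is the supremum of $|(\nu-\pi^{(\tau)})(W_\ell)|$ over $\tau\in[\ell-1,\ell]$ and $\|v(\nu,V_\tau)\|\le x$. Since $\mathcal H$ contains the trigonometric polynomials, $v(\nu,V_\tau)=0$ forces $\nu=\pi^{(\tau)}$. Weak compactness then gives $\omega_\ell(x)\to0$ as $x\to0$. Thus, for fixed $L$, the KL divergence per particle tends to zero with the tolerances for every kernel of Section 2.1, including the periodized Gaussian kernel.

### 3.4 Cost complexity with telescoping ensembles

Proposition 1 pays for every particle on every level. To remove this factor, we regard the particles as quadrature nodes for the distribution $\Phi_\#\mu_0$. Call $\Phi=(\mathrm{id}+hw_n)\circ\dots\circ(\mathrm{id}+hw_1)$ a *chain of length* $h\sum_i\|w_i\|$ if $w_i\in\mathcal H^d$ and $hB\|w_i\|\le1/2$ for all $i$. Set $\Lambda=3k_2R$ and $\delta_0=k_1$.

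**Assumption 4.** There are $r>0$, $k_3\ge1$, and point sets $P_N$ with at most $2N$ points such that, for all $N,m\ge1$, all chains $\Phi$ of length at most $\Lambda$, and all $\|u\|\le1$,
$$|(P_N-\mu_0)((\operatorname{div}u)\circ\Phi)|\le k_3\delta_0N^{-r},\qquad|(P_N-\mu_0)((\nabla W_m\cdot u)\circ\Phi)|\le k_3\delta_mN^{-r}.$$

We choose the ensemble sizes
$$N_{\ell,m}=\Big\lceil\big(8k_3(\ell-m+1)^2\,\delta_m/g_\ell\big)^{1/r}\Big\rceil.\tag{14}$$
The key fact is that the stopping criterion keeps the length of the computed chain below $\Lambda$, however many steps are taken. The particle error therefore does not grow with the integration time.

**Proposition 2.** *Let Assumptions 1–4, (7), and (14) hold. With telescoping ensembles, Algorithm 1 terminates, $\Phi$ has length at most $\Lambda$, and $\mu^{\rm ML}=\Phi_\#\mu_0$ satisfies*
$$\mathrm{KL}(\mu^{\rm ML}\|\pi^{(L)})+\frac h2\sum_{\ell=1}^Lg_\ell^2n_\ell\le\frac32k_2\sum_{\ell=1}^Lg_\ell\delta_\ell.\tag{15}$$
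*With (10) and $\beta=(\max\{r\gamma,2\alpha\}-\alpha)/(2r+1)$, we have $d_{\rm Hell}(\mu^{\rm ML},\pi)\le\epsilon$ at total costs*
$$c_{\rm ML}(\epsilon)\lesssim\begin{cases}\epsilon^{-2-2/r},&\gamma/\alpha<2+2/r,\\ \epsilon^{-2-2/r}(\log\epsilon^{-1})^{2+1/r},&\gamma/\alpha=2+2/r,\\ \epsilon^{-\gamma/\alpha},&\gamma/\alpha>2+2/r.\end{cases}\tag{16}$$
*In the last case, the number of evaluations of $\nabla V_L$ is bounded independently of $\epsilon$.*

*Proof.* Write $\nu=\Phi_\#\mu_0$ and $H=\mathrm{KL}(\nu\|\pi^{(\tau)})$ for the current values. Initially $H=0$. We show by induction over the steps that $\Phi$ has length at most $\Lambda$.

As long as this holds, (3), (5), (14), and Assumption 4 give on level $\ell$
$$\|\hat v_\tau-v(\nu,V_\tau)\|\le\sum_{m=0}^\ell k_3\delta_mN_{\ell,m}^{-r}\le\frac{g_\ell}8\sum_{i\ge1}i^{-2}\le\frac{g_\ell}4.$$
A step uses $w=\hat v_\tau$ with $\|w\|\ge g_\ell$. By Lemma 1 in Appendix A, it extends the chain and lowers $H$ by at least $h\|w\|^2/2$. During an advance, (8) gives $\|v(\nu,V_\tau)\|\le3g_\ell/2$. Then (4) and (6) give
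$$\partial_\tau H=(\nu-\pi^{(\tau)})(W_\ell)\le\tfrac32k_2g_\ell\delta_\ell.$$

Suppose a step has just been taken on level $\ell$, and the length was at most $\Lambda$ before it. Then both estimates apply to all operations so far, including this step. Let $D_m$ be the sum of $h\|w\|^2$ over the steps taken so far on level $m$. Since $H\ge0$ at all times,
$$\sum_{m\le i}D_m\le3k_2\sum_{m\le i}g_m\delta_m\qquad\text{for every }i\le\ell.$$
The weights $1/g_m$ are nonincreasing. Summation by parts therefore bounds the new length by
$$\sum_{m\le\ell}\frac{D_m}{g_m}\le3k_2\sum_{m\le\ell}\delta_m\le\Lambda.$$
This closes the induction. Each step lowers $H$ by at least $hg_1^2/2$, so the algorithm terminates. Adding all changes of $H$ gives (15). The accuracy follows from (1), (9), and (10).

For the costs, we may increase $\gamma$ to $\max\{\gamma,2\alpha/r\}$, which changes neither $\beta$ nor (16). Then $\gamma>\alpha/r$ and $2\beta=\gamma-(\alpha+\beta)/r$. The number rounded up in (14) is at least one. So one evaluation of (5) on level $\ell$ costs at most a constant times
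$$\sum_{m=1}^\ell s^{\gamma m}\Big(\frac{(\ell-m+1)^2\delta_m}{g_\ell}\Big)^{1/r}\lesssim s^{\gamma\ell}\Big(\frac{\delta_\ell}{g_\ell}\Big)^{1/r}\asymp g^{-2-1/r}g_\ell^2.$$
By (10) and (15), $\sum_\ell(n_\ell+1)g_\ell^2\lesssim\epsilon^2$. Hence $c_{\rm ML}(\epsilon)\lesssim\epsilon^2g^{-2-1/r}$. Now (16) follows from (11) and the identity
$$(\beta/\alpha-1)(2+1/r)=\gamma/\alpha-2-2/r.$$
If $\beta>\alpha$, then $g_L\asymp\delta_L\asymp\epsilon$. Thus $N_{L,L}\lesssim1$ by (14), and $n_L\lesssim1$ by (15). ∎

**Discussion of cost complexity of MLSVGD.** The guarantee is deterministic. The first case of (16) is the bound obtained for a model with unit costs, and the last case is the cost bound for one solve with accuracy $\epsilon$.

The length bound and (14) show that the algorithm takes $\lesssim g^{-1}$ steps and uses $\lesssim g^{-1/r}$ particles in total. It therefore needs $\lesssim g^{-1-2/r}$ evaluations of the kernel and its derivatives, which is $\epsilon^{-2-4/r}$ in the first case. Applying $\Phi$ to new prior samples gives any number of independent samples of $\mu^{\rm ML}$ without further PDE solves.

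## 4 MLSVGD for Bayesian inverse problems

Let the data be $y=G(\theta^*)+e$ with noise $e\sim\mathcal N(0,\Gamma)$. The potential is $V=\frac12(y-G)^T\Gamma^{-1}(y-G)$, and $V_\ell$ for $\ell\ge1$ is obtained from a discretization $G_\ell$ in the same way.

Fix an infinite sequence of widths $a_j>0$ and a number $r\ge1/2$ such that
$$\sum_{j\ge1}q_j^{1/(2r+1)}<\infty,\qquad q_j:=\frac1{\cosh(2a_j)}.\tag{17}$$
Let $S_a=\{z\in\mathbb C^d:|\operatorname{Im}z_j|\le a_j\text{ for all }j\}$ and $\|f\|_a=\sup_{S_a}|f|$. A large width $a_j$ means that the $j$th parameter has little influence.

**Assumption 5 (Model error).** The potentials $V$ and $V_\ell$ extend holomorphically to neighborhoods of $S_a$, and $\|V_\ell-V\|_a\le b_0s^{-\alpha\ell}$ for all $\ell\ge0$.

This holds if $G$ and $G_\ell$ are holomorphic near $S_a$, with $\|G\|_a=O(1)$ and $\|G_\ell-G\|_a=O(s^{-\alpha\ell})$. Write $t^{[k]}=\prod_{j\le d}t_j^{|k_j|}$. We use the product of Poisson kernels
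$$K(\theta,\theta')=\prod_{j=1}^d\frac{1-q_j^2}{1-2q_j\cos(\theta_j-\theta_j')+q_j^2},\qquad\hat K_k=q^{[k]}.\tag{18}$$
It depends neither on the data nor on $\epsilon$, and it is evaluated in $O(d)$ operations.

**Theorem 1.** *Let Assumptions 1 and 5 and condition (17) hold, and use the kernel (18). Then Assumptions 2–4 hold with the rate $r$ from (17), with rank-one lattices $P_N$, and with $B,k_1,k_2,k_3$ independent of $d$. Consequently, Algorithm 1 with telescoping ensembles, step size $h=1/(8B^2(1+R))$, and the parameters of Proposition 2 returns $\mu^{\rm ML}$ with*
$$d_{\rm Hell}(\mu^{\rm ML},\pi)\le\epsilon$$
*at the total costs (16). The constant in (16) depends only on $(a_j)$, $r$, $b_0$, $c_0$, $s$, $\alpha$, and $\gamma$.*

*Proof.* Let $C_1$ be the constant of Lemma 2 in Appendix B. Since $\sum_k(1+|k|^4)q^{[k]}\le C_1^2$, we may take $B=C_1$. By the Cauchy–Schwarz inequality, the four quantities in Assumption 2 are at most $C_1\|W_\ell\|_{\mathcal H}$. Lemma 2 also gives
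$$\|W_\ell\|_{\mathcal H}\le\|W_\ell\|_a\le b_0(1+s^\alpha)s^{-\alpha\ell}.$$
So Assumption 2 holds with $k_1=C_1b_0(1+s^\alpha)$, and $\|W_\ell\|_a\le\delta_\ell$.

For Assumption 3, we use the construction of Moser [23]. The function $F=(W_\ell-\pi^{(\tau)}(W_\ell))e^{-V_\tau}$ has mean zero under $\mu_0$. Set
$$u=e^{V_\tau}\nabla\Delta^{-1}F.$$
Then $\mathcal A_{V_\tau}u=e^{V_\tau}\operatorname{div}(e^{-V_\tau}u)=W_\ell-\pi^{(\tau)}(W_\ell)$. The Fourier multiplier of $\nabla\Delta^{-1}$ has Euclidean norm $1/|k|\le1$. It therefore preserves holomorphy near $S_a$ and does not increase the norm $|\cdot|_a$ of Lemma 2. Since $\|V_\tau\|_a\le2b_0$, that lemma gives
$$\|u\|\le|u|_a\le e^{2b_0}|F|_a\le2e^{4b_0}\|W_\ell\|_a.$$
So Assumption 3 holds with $k_2=2e^{4b_0}$.

The length $\Lambda=3k_2R$ is now independent of $d$. Assumption 4 follows from Lemma 3 in Appendix C and $\|W_m\|_{\mathcal H}\le\delta_m$. Proposition 2 gives the claim. ∎

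**An elliptic inverse problem.** On a bounded convex polytope, consider $-\operatorname{div}(A\nabla U)=f$ with $f\in L^2$ and zero boundary values. Let $G$ consist of finitely many bounded linear functionals of $U\in H_0^1$. As in the periodic model of [18], let
$$A(x,\theta)=A_0(x)+\sum_{j\le d}\cos(\theta_j)\psi_j(x).$$
Assume that $A_0\in W^{1,\infty}$, that $\sum_j\|\psi_j\|_\infty<\inf A_0$, and that $\|\psi_j\|_{W^{1,\infty}}=O(j^{-\zeta})$ with $\zeta>2$. Then Theorem 1 applies for every $r\in[1/2,\zeta-3/2)$.

To see this, pick $m\in(r+1/2,\zeta-1)$ and set $\cosh a_j=1+cj^m$, which gives (17). We have $|\cos z_j|\le\cosh a_j$ on $S_a$. For small $c$, it follows that $\operatorname{Re}A$ is bounded away from zero and $A$ is bounded in $W^{1,\infty}$, uniformly on $S_a$ and in $d$. By the complex Lax–Milgram lemma, $U$ and its Galerkin approximations are holomorphic near $S_a$ and uniformly bounded on $S_a$.

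The identity $-\Delta U=(f+\nabla A\cdot\nabla U)/A$ gives a uniform $H^2$ bound. Linear finite elements on shape-regular meshes of width $2^{-\ell}$ thus have error $O(2^{-\ell})$ on $S_a$. Dropping the terms with $j>2^{\ell/(\zeta-1-m)}$ adds an error of the same order. Hence Assumption 5 holds with $s=2$ and $\alpha=1$, and Assumption 1 holds with constants independent of $d$.

**Remark 2.** Equally weighted particles also approximate posterior expectations. By (1) and Lemma 3, every $\varphi\in\mathcal H$ satisfies $|(\Phi_\#P_N)(\varphi)-\pi(\varphi)|\lesssim\|\varphi\|_{\mathcal H}(N^{-r}+\epsilon)$.

## 5 Lower bounds on the cost complexity

Fix $(a_j)$ and the constants of Section 4, and let $c_\ell=c_0s^{\gamma\ell}$. Call a hierarchy, in any dimension, *admissible* if it satisfies Assumption 5.

Call an iteration $\nu_n=(\mathrm{id}+hw_n)_\#\nu_{n-1}$ with $\nu_0=\mu_0$, the kernel (18), and $h$ as in (7) a *resolved SVGD run* if
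$$\|w_n-v(\nu_{n-1},V_{\tau_n})\|\le\tfrac14\|w_n\|$$
for some nondecreasing sequence $\tau_n\ge0$. This includes the runs of Proposition 2. It also includes the discrete-time mean-field versions of SVGD, of monotonically annealed SVGD, and of the MLSVGD of [1].

**Proposition 3.** *(a) Consider any algorithm, possibly randomized, that accesses the hierarchy through point evaluations of $V_\ell$ and its derivatives at costs $c_\ell$. Suppose it returns a distribution $\mu$ with $\mathbb E\,d_{\rm Hell}(\mu,\pi)\le\epsilon$ for every admissible hierarchy. For small $\epsilon$, there is an admissible hierarchy on which it evaluates a level with $c_\ell\gtrsim\epsilon^{-\gamma/\alpha}$ with probability at least $1/2$.*

*(b) Let $\epsilon_j=b_0/(18\cosh a_j)$. For all large $j$, there is an admissible hierarchy on which every resolved SVGD run needs $\gtrsim\epsilon_j^{-2}$ nonzero steps to reach Hellinger accuracy $\epsilon_j$.*

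*Proof.* For $0<\eta\le1$, the distribution $\pi_\eta\propto e^{-\eta\cos\theta_j}$ satisfies
$$|\pi_\eta(\cos\theta_j)|=I_1(\eta)/I_0(\eta)\ge\eta/3,$$
because the modified Bessel functions obey $I_1(\eta)\ge\eta/2$ and $I_0(\eta)\le3/2$. By (1), $d_{\rm Hell}(\mu_0,\pi_\eta)\ge\eta/9$.

(a) Let $m$ be the largest integer with $\eta:=b_0s^{-\alpha m}/\cosh a_1\ge36\epsilon$. For small $\epsilon$, we have $m\ge1$ and $\eta\le1$. Compare the zero hierarchy with the one given by $V_\ell=0$ for $\ell\le m$ and $V_\ell=V=\eta\cos\theta_1$ for $\ell>m$. Both are admissible.

Run the algorithm on both with the same random numbers. On the event $E$ that no level above $m$ is evaluated, the outputs agree. The triangle inequality gives $\mathbb P(E)\,\eta/9\le2\epsilon$, so $\mathbb P(E)\le1/2$. Finally, $c_{m+1}\gtrsim\epsilon^{-\gamma/\alpha}$ by the maximality of $m$.

(b) Take $d\ge j$ and $V_\ell=V=\eta\cos\theta_j$ for all $\ell\ge1$, where $\eta=18\epsilon_j\le1$. This hierarchy is admissible. Suppose a resolved run reaches accuracy $\epsilon_j$ with $n$ nonzero steps, and let $\Phi$ be its chain and $\lambda$ its length. By (1), $|\mu_0(\cos\Phi_j)|\ge\eta/6$.

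We first bound $\lambda$ from below. Factorizing over coordinates gives $\sum_kk_j^2q^{[k]}\lesssim q_j\le\eta^2/b_0^2$, and hence $|\partial_jw|\lesssim\eta\|w\|$ for all $w\in\mathcal H^d$. Write $\partial_j\Phi=e_j+p$, where $e_j$ is the $j$th unit vector. A step changes $p$ by $h(\partial_jw+Dw\,p)$, evaluated along the chain. The discrete Gronwall inequality gives $|p|\lesssim\eta\lambda e^{B\lambda}$. By periodicity,
$$0=\mu_0(\partial_j\sin\Phi_j)=\mu_0\big((1+p_j)\cos\Phi_j\big).$$
Therefore $\eta/6\le\sup|p|\lesssim\eta\lambda e^{B\lambda}$, and so $\lambda\gtrsim1$.

We next bound $\lambda$ from above. Raise $\tau$ continuously between the steps, and let $M$ be the total upward variation of $H=\mathrm{KL}(\nu\|\pi^{(\tau)})$. Steps lower $H$ by Lemma 1, and the target changes only for $\tau\le1$. There, (4) and Pinsker's inequality give $\partial_\tau H\le\eta\sqrt{2H}\le\eta\sqrt{2M}$. Thus $M\le2\eta^2$. Lemma 1 now gives $h\sum_i\|w_i\|^2\le4\eta^2$. By the Cauchy–Schwarz inequality, $\lambda^2\le4nh\eta^2$, and so $n\gtrsim\eta^{-2}$. ∎

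**Discussion of the speedup.** By part (a), Theorem 1 is optimal among all algorithms when $\gamma/\alpha>2+2/r$. By part (b), its exponent in the other cases is within $2/r$ of the best possible for resolved SVGD runs.

Now consider single-level SVGD with a level $L(\epsilon)$ that is fixed in advance for the admissible class. Part (a) forces $c_L\gtrsim\epsilon^{-\gamma/\alpha}$. Part (b) then gives worst-case costs $\gtrsim\epsilon^{-2-\gamma/\alpha}$ along the sequence $\epsilon_j$, even if an exact mean-field step is charged only one solve. For $\gamma/\alpha>2+2/r$, the ratio of the worst-case costs is therefore at least of order $\epsilon^{-2}$. This is a polynomial speedup of the kind predicted in [1, Remark 2].

## 6 Conclusions

Switching targets according to the gradient norm controls the KL error, the costs, and the length of the computed transport. This yields a cost analysis of MLSVGD in discrete time and with finitely many particles. For holomorphic inverse problems the bound is independent of the dimension, and it is optimal when the forward model is sufficiently expensive.

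The upper bounds rely on intermediate targets, and we do not prove them for direct jumps between levels. Assumption 5 is stronger than the $L^2$ error bound in [1], and the constants in Theorem 1 grow rapidly with $b_0$, and thus with the inverse noise level. Unbounded parameter domains, bounds that are robust to small noise, and the gap between the exponents $2$ and $2+2/r$ are not settled here.

## Appendix A: Lemma 1 and proof

A real square matrix with $\|E\|_{\rm op}\le1/2$ satisfies $|\operatorname{tr}E^m|\le2^{2-m}\|E\|_F^2$ for $m\ge2$. The power series of the logarithm therefore gives
$$\log\det(I+E)\ge\operatorname{tr}E-\|E\|_F^2.\tag{19}$$
The following lemma is a version of the descent lemma of [19] for inexact directions.

**Lemma 1.** *Let Assumption 2 hold, let $h$ satisfy (7), and let $\nu$ have a positive continuous density. If $\|w-v(\nu,V_\tau)\|\le\|w\|/4$, then $hB\|w\|\le1/6$, the map $\mathrm{id}+hw$ is a diffeomorphism of $\Theta$, and*
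$$\mathrm{KL}\big((\mathrm{id}+hw)_\#\nu\,\|\,\pi^{(\tau)}\big)\le\mathrm{KL}(\nu\|\pi^{(\tau)})-\tfrac h2\|w\|^2.$$

*Proof.* We have $\|w\|\le\frac43\|v(\nu,V_\tau)\|\le\frac43B(1+R)$, and so $hB\|w\|\le1/6$. By (2), $hw$ is a periodic $C^1$ contraction, so $\mathrm{id}+hw$ is a diffeomorphism. By a change of variables, the difference of the two divergences is
$$\int\big[V_\tau(\theta+hw(\theta))-V_\tau(\theta)-\log\det(I+hDw(\theta))\big]\,\mathrm d\nu(\theta).$$
Taylor's theorem, (3), and (19) bound this by
$$-h\langle v(\nu,V_\tau),w\rangle+h^2B^2\big(\tfrac R2+1\big)\|w\|^2\le-\tfrac34h\|w\|^2+\tfrac18h\|w\|^2.\qquad∎$$

## Appendix B: Lemma 2 and proof

Assume (17). Put $t^0_j=\sqrt{q_j}$ and $\rho_0=(1-\sup_jt^0_j)/2>0$. The Euclidean norm of $t^0=(t^0_1,\dots,t^0_d)$ is bounded independently of $d$.

**Lemma 2.** *(i) If $t\in[0,\bar t]^d$ with $\bar t<1$ and $\sum_jt_j\le T$, then $\sum_k(1+|k|^4)t^{[k]}$ is bounded in terms of $\bar t$ and $T$ only. In particular, there is $C_1\ge1$ independent of $d$ with*
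$$\sum_k(1+|k|^4)\,|t^{[k]}|^2\le C_1^2\qquad\text{for all }t\in\mathbb C^d\text{ with }|t-t^0|\le\rho_0.\tag{20}$$

*(ii) Let $b\in(0,\infty)^d$. For periodic $F$ holomorphic near $S_b$, scalar or vector valued, define $|F|_b^2=\sum_k|\hat F_k|^2\prod_j\cosh(2b_jk_j)$. Then, for scalar $f$ of the same kind,*
$$\sum_k|\hat F_k|^2\prod_j\cosh(2b_j)^{|k_j|}\le|F|_b^2\le\|F\|_b^2,\qquad|fF|_b\le\|f\|_b|F|_b.$$

*Proof.* (i) Choose $\lambda>1$ with $\lambda\bar t<1$. Then $1+|k|^4\le C_\lambda\lambda^{|k_1|+\dots+|k_d|}$, and
$$\sum_k(\lambda t)^{[k]}=\prod_j\frac{1+\lambda t_j}{1-\lambda t_j}\le\exp\Big(\frac{2\lambda T}{1-\lambda\bar t}\Big).$$
Applying this to $(|t_j|^2)_j$ gives (20).

(ii) The first inequality follows from $\cosh(nx)\ge\cosh(x)^{|n|}$ for integer $n$. The other two follow from Parseval's identity in the form
$$|F|_b^2=2^{-d}\sum_{\varsigma\in\{\pm1\}^d}\int\big|F\big(\theta+\mathrm i(\varsigma_jb_j)_j\big)\big|^2\,\mathrm d\mu_0(\theta).\qquad∎$$

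## Appendix C: Lemma 3 and proof

**Lemma 3.** *Assume (17) and use the kernel (18). For each $\Lambda>0$ there are a constant $C$ independent of $d$ and rank-one lattices $P_N$ with at most $2N$ points, counted with multiplicity, such that*
$$|(P_N-\mu_0)(F\circ\Phi)|\le CN^{-r}$$
*for all chains $\Phi$ of length at most $\Lambda$ and all $F\in\{f,\ \operatorname{div}u,\ \nabla f\cdot u\}$ with $\|f\|_{\mathcal H}\le1$ and $\|u\|\le1$.*

*Proof.* We first show that all functions $F\circ\Phi$ are holomorphic and bounded on one common strip. For $y\in\mathbb R^d$, define
$$t_j(y)=t^0_je^{|y_j|},\qquad\rho(y)=|t(y)-t^0|,$$
and let $\mathcal T=\{z\in\mathbb C^d:\rho(\operatorname{Im}z)\le\rho_0\}$. The Fourier series of a function in $\mathcal H$ converges locally uniformly on the open set where all $t_j(\operatorname{Im}z)<1$, and this set contains $\mathcal T$. By (20) and the Cauchy–Schwarz inequality, $|f|$, $|\nabla f|$, $|u|$, and $|\operatorname{div}u|$ are at most $C_1$ on $\mathcal T$. Hence $|F|\le C_1^2$ on $\mathcal T$.

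*One step.* Let $z=\theta+\mathrm iy\in\mathcal T$ with $y\ne0$, and write $t=t(y)$. By (20), the $\ell^2(\mathbb Z^d)$-valued holomorphic function
$$\xi\mapsto\big((t^0+\xi(t-t^0))^{[k]}\big)_k$$
is bounded by $C_1$ on the disc $|\xi|\le\rho_0/\rho(y)$. By the Schwarz lemma, its values at $\xi=1$ and $\xi=0$ differ by at most $2C_1\rho(y)/\rho_0$. Moreover,
$$(t^0)^{[k]}\,|e^{-k\cdot y}-1|\le t^{[k]}-(t^0)^{[k]}.$$
Every $w\in\mathcal H^d$ is real at $\theta$. The Cauchy–Schwarz inequality therefore gives
$$|\operatorname{Im}w(z)|\le|w(z)-w(\theta)|\le2C_1\|w\|\rho(y)/\rho_0.$$
This also holds for $y=0$.

Suppose that $h\|w\|\le1/2$. Put $x=h|\operatorname{Im}w(z)|\le C_1$ and $y'=\operatorname{Im}(z+hw(z))$. Since $|y_j'|\le|y_j|+x$,
$$0\le t_j(y')-t^0_j\le(t_j-t^0_j)+t_j(e^x-1).$$
Taking Euclidean norms and using $e^x-1\le e^{C_1}x$ gives
$$\rho(y')\le(1+C_2h\|w\|)\,\rho(y),\qquad C_2=\frac{2C_1e^{C_1}}{\rho_0}\Big(\rho_0+\Big(\sum_{j\ge1}q_j\Big)^{1/2}\Big).$$

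*A common strip.* Set $\rho_1=\rho_0e^{-C_2\Lambda}$. By induction over the steps, a point with $\rho(\operatorname{Im}z)\le\rho_1$ stays in $\mathcal T$ along every chain of length at most $\Lambda$. Let $p=1/(2r+1)$, and define widths $b_j$ by
$$e^{b_j}=1+c\,q_j^{-(1-p)/2},\qquad c=\rho_1\Big(\sum_{j\ge1}q_j^p\Big)^{-1/2}.$$
Then $\rho(b)\le\rho_1$. Thus $F\circ\Phi$ is periodic and holomorphic near $S_b$, with $\|F\circ\Phi\|_b\le C_1^2$.

*Lattices.* The rest is the usual averaging argument for lattice rules; see [10]. Put $\chi_j=\cosh(2b_j)^{-1/(2r)}$. Since $e^{b_j}\ge1+c$, we have $\chi_j\le\bar\chi$ for some $\bar\chi<1$ independent of $d$. Since $(1-p)/(2r)=p$, we also have $\chi_j\le(2/c^2)^{1/(2r)}q_j^p$. By (17) and Lemma 2(i), $\sum_k\chi^{[k]}\le C_3$ independently of $d$.

Choose a prime $n\in[N,2N]$. For $\mathbf z\in\{0,\dots,n-1\}^d$, let $P_N$ consist of the points $2\pi i\mathbf z/n$ for $i=0,\dots,n-1$, and let
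$$\mathcal D=\{k\in\mathbb Z^d\setminus\{0\}:k\cdot\mathbf z\equiv0\bmod n\}.$$
The quadrature error is the sum of the Fourier coefficients of $F\circ\Phi$ over $\mathcal D$. By the Cauchy–Schwarz inequality, Lemma 2(ii), and $2r\ge1$, its absolute value is at most
$$C_1^2\Big(\sum_{k\in\mathcal D}(\chi^{[k]})^{2r}\Big)^{1/2}\le C_1^2\Big(\sum_{k\in\mathcal D}\chi^{[k]}\Big)^{r}.$$
For uniformly random $\mathbf z$, each $k\notin n\mathbb Z^d$ lies in $\mathcal D$ with probability $1/n$. The nonzero elements of $n\mathbb Z^d$ contribute at most $\bar\chi^{\,n-1}C_3$ to the last sum. Hence some $\mathbf z$, independent of $F$ and $\Phi$, satisfies
$$\sum_{k\in\mathcal D}\chi^{[k]}\le C_3\big(n^{-1}+\bar\chi^{\,n-1}\big)\le C_4/N,$$
with $C_4$ independent of $d$. This proves the lemma. ∎
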